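\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Reg}{\mathfrak{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{Bandit convex optimization for partially separable losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study adversarial bandit convex optimization when each loss is a sum of $m$ unknown functions, each depending on at most $r$ known linear forms of the action. The terms may share variables, the constraint set is an arbitrary compact convex subset of $\R^d$, and no smoothness or strong convexity is assumed. For $r=2$, which covers all pairwise interaction models, we prove that regret of order $m\sqrt T$ is achievable over $T$ rounds, up to logarithmic factors. For interaction graphs with $O(d)$ edges this is the rate $d\sqrt T$ of linear bandits, and it cannot be improved. The best previous bound is $d^{3/2}\sqrt T$, and convex losses without structure are known to force regret $d^{4/3}\sqrt T$. For every fixed $r\ge2$ we obtain the bound $m^{3/2-1/(2r-2)}\sqrt T$, a polynomial improvement whenever $m=O(d)$. The proof is information-theoretic.
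\end{abstract}

\section{Introduction}

Many objective functions of a large number of variables are sums of terms that involve only a few of them. Such functions are called partially separable \cite{GT82}. They have the form
\begin{equation}\label{eq:model}
f(x)=\sum_{i=1}^m g_i(A_ix),\qquad x\in\R^d,
\end{equation}
where the $A_i$ are known $r\times d$ matrices and $r$ is small. The basic example is the pairwise interaction model $f(x)=\sum_{\{j,k\}\in E}g_{jk}(x_j,x_k)$ on a graph with edge set $E$. Costs of multistage systems and energies of Markov random fields are of this kind. In these examples $m$ is typically of order $d$.

We ask how well a sequence of convex losses of the form \eqref{eq:model} can be minimized when only the total loss of the chosen action is observed. This is an instance of bandit convex optimization \cite{Kle04,FKM05}; see \cite{Lat24} for an account of the subject. For linear losses the minimax regret is $d\sqrt T$ \cite{DHK07,BCK12}, where, as in the rest of this section, we omit logarithmic factors. For general convex losses, regret of order $\sqrt T$ was obtained in \cite{BDKP15} for $d=1$, and in \cite{BE18,BEL21} with polynomial dependence on $d$. The bound was reduced to $d^{5/2}\sqrt T$ in \cite{Lat20}, and recently to $d^{3/2}\sqrt T$ by Bakhtiari, Jamieson, Lattimore and Ratliff \cite{BJLR26}. In the other direction, Rajaraman and Han \cite{RH26} proved the lower bound $d^{4/3}\sqrt T$.

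Convex bandits are therefore harder than linear ones, and it is open which nonparametric classes keep the linear rate. It is known to be attainable for ridge functions with a fixed direction \cite{Lat21}. Related results cover losses that depend on one known scalar function of the action \cite{SNNJ21}, and smooth strongly convex losses \cite{Ito20}. None of them applies to \eqref{eq:model}. To our knowledge, the best available $\sqrt T$ bound for pairwise interactions is the general bound of \cite{BJLR26}, even when the graph is a path.

Our main result answers the question for pairwise interactions on sparse graphs. For $r=2$ the minimax regret is at most $m\sqrt T$ on every convex constraint set. For $m=O(d)$ this matches the lower bound for linear losses. For larger $r$ we prove the bound $m^{3/2-1/(2r-2)}\sqrt T$. When $m=O(d)$, this improves on \cite{BJLR26} for every fixed $r$, and for $r=3$ it equals $d^{5/4}\sqrt T$, which is below the lower bound of \cite{RH26} for general losses. We do not know whether it is optimal for $r\ge3$, and our strategy is not computationally efficient.

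The proof rests on a trade-off between rank and entropy. We pass to the Bayesian problem and smooth the losses at a scale determined by the posterior law of the optimal action $y^*$. Near the posterior mean, the smoothed terms lie close to a linear space of total dimension about $m$. However, $A_iy^*$ may be $R$ smoothing units away from its mean with probability about $1/R$, and covering these locations raises the dimension to $mR^{r-1}$. On the other hand, only about $m/R$ terms are that far, so describing them costs about $m/R$ nats. We charge the high-dimensional part of the regret to this short description instead of $y^*$ itself. The product of dimension and entropy is $m^2R^{r-2}$, which does not depend on $R$ when $r=2$.

Several ingredients come from earlier work. The information ratio and its bound through the rank of a matrix are due to Russo and Van Roy \cite{RV16}. They were brought to convex bandits, through minimax duality, in \cite{BDKP15}. Compressed versions of the optimal action appear in \cite{DV18}, and chains of them in \cite{GROS24}. Our sampling distribution builds on the kernel method of Bubeck, Eldan and Lee \cite{BEL21}, namely on their radial kernel in dimension one and their self-similar ``core''. The matrices that measure distances are a variant of the Lewis position \cite{Lew78}, and their repeated adjustment resembles the outlier removal of \cite{DV04}.

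\section{Problem setup}\label{sec:setup}

Let $\cK\subset\R^d$ be compact and convex, let $r\ge2$, and let $A_1,\dots,A_m$ be $r\times d$ matrices. These objects are known to the learner, as are the horizon $T$ and a number $B\ge1$. We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for the unit ball.

\begin{definition}\label{def:class}
The class $\cF$ consists of all convex functions $f:\cK\to[0,1]$ that admit a representation \eqref{eq:model} on $\cK$ with Borel functions $g_i:\R^r\to[-B,B]$.
\end{definition}

Only the sum is required to be convex. Note that $\cF$ is a convex set. At round $t=1,\dots,T$ the learner chooses $x_t\in\cK$, using past observations and randomization, and observes a number $o_t$.

\begin{assumption}\label{ass:obs}
The losses $f_1,\dots,f_T\in\cF$ are fixed before the first round. The observation $o_t$ belongs to $[0,1]$, and its conditional mean given $x_t$ and the past is $f_t(x_t)$.
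\end{assumption}

Exact evaluations $o_t=f_t(x_t)$ are a special case. The minimax regret is
\[
\Reg_T=\inf\ \sup\ \Big\{\E\sum_{t=1}^Tf_t(x_t)-\inf_{x\in\cK}\sum_{t=1}^Tf_t(x)\Big\},
\]
where the infimum is over strategies and the supremum is over losses and observations satisfying Assumption~\ref{ass:obs}.

For the upper bound we may assume that
\begin{equation}\label{eq:normal}
r\le d\le rm,\qquad \mathbb B\subset\cK\subset d\,\mathbb B,\qquad A_iA_i^\top=I_r,\qquad T\ge2.
\end{equation}
To see this, replace $\cK$ by its image under $x\mapsto(A_1x,\dots,A_mx)$, viewed in its affine hull, and take the product with a cube if the dimension is less than $r$. Put the resulting body in John's position. Finally, enlarge the row space of each $A_i$ to dimension $r$ and choose an orthonormal basis of it.

The strategy uses the parameters
\[
n=2rmTB,\qquad L=\log n,\qquad \varepsilon=n^{-2},\qquad \lambda=m^{-\frac{r-2}{r-1}},\qquad \alpha=\lceil C_0L/\lambda\rceil,
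\]
and the power of two $R_*$ in $[m\lambda,2m\lambda)$. The constant $C_0$, and the constant $C_1$ below, are large and depend only on $r$. Put $\cK'=(1-1/T)\cK$. Every $f\in\cF$ is $T$-Lipschitz on $\cK'$, because $\cK'+\mathbb B/T\subset\cK$. Let $\cY\subset\cK'$ be an $n^{-C_0}$-net of $\cK'$ with $|\cY|\le(3dn^{C_0})^d$, and let $\pi_0$ be the uniform distribution on $\mathbb B/2\subset\cK'$.

We work with the following Bayesian problem. A \emph{prior} is a finitely supported law of $(y^*,f_1,\dots,f_T)\in\cY\times\cF^T$. The learner knows the prior, plays $x_t\in\cY$, and observes a Bernoulli variable $b_t$ with mean $f_t(x_t)$. Its \emph{Bayesian regret} is $\E\sum_t(f_t(x_t)-f_t(y^*))$. We denote the history $(x_1,b_1,\dots,x_t,b_t)$ by $\cH_t$. The next two definitions describe how actions are sampled and how distances are measured.

\begin{definition}\label{def:X}
Let $\tilde p$ be a probability measure on $\cK'$ with mean $\mu$. Let $G$ be the average of $\lceil C_0L\rceil$ independent uniform variables on $[0,1]$, and put $U=e^{-G}/2$ and $\delta=\E U/2\in[1/12,1/4]$. With $Y$ and $Y_{\ell,j}$ drawn from $\tilde p$, independently of each other and of $U$, set
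\[
Z=\sum_{\ell\ge1}\frac{2^{-\ell}}{\ell(\ell+1)}\sum_{j=1}^{2^\ell}Y_{\ell,j},\qquad
\xi=\mu+U(Y-\mu)+\delta(Z-\mu).
\]
Take independent copies $(Y_k,U_k,Z_k,\xi_k)_{k\ge1}$ of $(Y,U,Z,\xi)$ and independent $\mathrm{Beta}(1,\alpha)$ variables $\beta_k$. Define
\[
q_k=\beta_k\prod_{j<k}(1-\beta_j),\qquad X=\sum_{k\ge1}q_k\xi_k .
\]
For a bounded Borel function $h$ and $y\in\cK'$, let
\[
Sh(y)=\frac{\alpha+1}{2\delta}\Big(\E[h(X)\mid Y_1=y]-\E h(X)\Big),
\]
where conditioning means that $y$ is substituted for $Y_1$.
\end{definition}

All the combinations above are convex, so $X\in\cK'$. Moreover, $\E X=\mu$.

\begin{definition}\label{def:M}
Let $\psi(z)=\sqrt{1+|z|^2}-1$ and $a_i(y)=(1,A_iy)\in\R^{r+1}$. Given a probability $p$ on $\cY$ and weights $w:\cY\to[1,\infty)$, let $M_i$ be the minimizer, over positive definite matrices $M$, of
\[
\Psi_i(M)=\sum_{y\in\cY}p(y)\,w(y)\,\psi\Big(\frac{Ma_i(y)}{w(y)}\Big)+\varepsilon\int\psi(Ma_i(y))\,d\pi_0(y)-\lambda\log\det M .
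\]
Put $\rho_i(y)=|M_ia_i(y)|/w(y)$ and $s=\varepsilon+\sum_yp(y)w(y)$.
\end{definition}

The strategy is given in Algorithm~\ref{alg}. A candidate $y$ that is too far in some term is moved toward the mean by the factor $w(y)$, and its probability is multiplied by the same factor. The weights are carried from one round to the next. The measure $\tilde p$ built by the algorithm is a probability with mean $\mu$, since $\sum_yp(y)w(y)(\tilde y-\mu)=\varepsilon\mu$ and $\pi_0$ is centered.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{}\label{alg}
\SetKwInput{Input}{Input}
\SetKwInput{Init}{Initialization}
\Input{A prior}
\Init{$w(y)=1$ for all $y\in\cY$}
\For{$t=1,\dots,T$}{
Let $p$ be the law of $y^*$ given $\cH_{t-1}$, and compute $M_1,\dots,M_m$\;
\While{$\max_i\rho_i(y)>R_*$ for some $y\in\cY$}{
Double $w(y)$ for all such $y$, and recompute $M_1,\dots,M_m$\;}
If $s>C_1L$, stop and use a Bayes optimal strategy in rounds $t,\dots,T$\;
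Put $\mu=(1+\varepsilon)^{-1}\sum_yp(y)y$, and $\tilde y=\mu+(y-\mu)/w(y)$ for $y\in\cY$\;
Put $\tilde p=s^{-1}\big(\sum_yp(y)w(y)\,\mathrm{Dirac}(\tilde y)+\varepsilon\pi_0\big)$\;
Draw $X$ as in Definition~\ref{def:X}, and play a nearest point $x_t\in\cY$\;
}
\end{algorithm}

\section{Statement of the results}\label{sec:main}

\begin{theorem}\label{thm:main}
For every $r\ge2$ there is a constant $C$, depending only on $r$, such that for all $d,m,T,B$, all compact convex sets $\cK\subset\R^d$ and all $r\times d$ matrices $A_1,\dots,A_m$,
\[
\Reg_T\le C\,m^{\frac32-\frac1{2(r-1)}}\sqrt T\,\log^C(3mTB).
\]
In particular, $\Reg_T\le Cm\sqrt T\log^C(3mTB)$ when $r=2$.
\end{theorem}

\begin{corollary}\label{cor:graph}
Let $E$ be the edge set of a graph on $\{1,\dots,d\}$. For convex losses $f_t:\cK\to[0,1]$ of the form $f_t(x)=\sum_{\{j,k\}\in E}g_{t,jk}(x_j,x_k)$ with $|g_{t,jk}|\le B$,
\[
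\Reg_T\le C|E|\sqrt T\,\log^C(3|E|TB),
\]
where $C$ is an absolute constant.
\end{corollary}

For trees, planar graphs and graphs of bounded degree, this is $d\sqrt T$ up to logarithmic factors. The next statement shows that this order is optimal. It is the classical lower bound for linear bandits (cf.\ \cite{DHK07}), and we include a short proof for our observation model.

\begin{theorem}\label{thm:lb}
Let $\cK=[-1,1]^d$ and $T\ge d^2$. If the $A_i$ are coordinate projections that together cover all coordinates, then $\Reg_T\ge d\sqrt T/16$.
\end{theorem}

By Jensen's inequality, Theorem~\ref{thm:main} also bounds the error of minimizing a fixed function from noisy values.

\begin{corollary}\label{cor:opt}
If $f_1=\dots=f_T=f\in\cF$, then the average $\bar x_T$ of the actions of the strategy in Theorem~\ref{thm:main} satisfies
\[
\E f(\bar x_T)-\inf_{\cK}f\le C\,m^{\frac32-\frac1{2(r-1)}}\,T^{-1/2}\log^C(3mTB).
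\]
\end{corollary}

\begin{remark}
If the terms $g_i$ are themselves convex, no bound on them is needed. Under \eqref{eq:normal}, subtract from each $g_i$ a supporting affine function at $0$, and let $\ell(x)$ be the sum of the subtracted parts. Then $\ell(0)\ge0$ and $\ell\le1$ on $\mathbb B$, so $|\nabla\ell|\le1$. The remainders are nonnegative and sum to $f-\ell\le d+1$. Writing $\ell$ as $d$ further terms, one per coordinate, we can apply Theorem~\ref{thm:main} with at most $(r+1)m$ terms and $B=rm+1$.
\end{remark}

\begin{remark}
If the terms use disjoint groups of variables and $\cK$ is a product over these groups, the rate $m\sqrt T$ follows by running an independent learner in each group. This argument breaks down as soon as two terms share a variable or a constraint couples two groups. Theorem~\ref{thm:main} allows both.
\end{remark}

\section{Proofs}

Until the end of the proof of Theorem~\ref{thm:main} we assume \eqref{eq:normal}. The letters $c,C$ denote positive constants that depend on $r$ but not on $C_0$. We write $a\lesssim b$ if $a\le C'L^{C'}b$ with $C'$ depending only on $r$ and $C_0$. A quantity is \emph{negligible} if its absolute value is $\lesssim n^{-\gamma}$, where $\gamma$ depends only on $r$ and $C_0$ and tends to infinity with $C_0$. A negligible quantity remains negligible after multiplication by $n^C$. The constant $C_0$ is fixed last.

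The first lemma shows that $Sf$ is a lower estimate of $f-\E f(X)$ with small variance.

\begin{lemma}\label{lem:S}
In the setting of Definition~\ref{def:X}, the following holds.
\begin{itemize}
\item[(i)] $Sf(y)\le f(y)-\E f(X)$ for all $f\in\cF$ and $y\in\cK'$.
\item[(ii)] $\int Sh\,d\tilde p=0$ and $\int(Sh)^2d\tilde p\le36(\alpha+1)\,\E h(X)^2$ for every bounded Borel function $h$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We have $X=\beta_1\xi_1+(1-\beta_1)X'$, where $X'$ has the law of $X$ and is independent of $(\beta_1,Y_1,\xi_1)$. The function $F(x)=\E f(\beta_1x+(1-\beta_1)X')$ is convex and continuous on $\cK'$, and $\E F(\xi)=\E f(X)$. Since $\E\beta_1=1/(\alpha+1)$,
\begin{equation}\label{eq:F}
F(y)-\E f(X)\le\frac{f(y)-\E f(X)}{\alpha+1}.
\end{equation}
The function $\phi(\tau)=\E F(\mu+\tau(Z-\mu))$ is convex on $[0,1]$ and minimal at $0$, hence nondecreasing. Now $Z$ is a convex combination of copies of $Y$, and $\E[\xi\mid Y]=\mu+2\delta(Y-\mu)$. Two applications of Jensen's inequality give
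\[
\phi(2\delta)\le\E F(\mu+2\delta(Y-\mu))\le\E F(\xi)=\E f(X).
\]
Write $\xi=UY+(1-U)\big(\mu+\frac{\delta}{1-U}(Z-\mu)\big)$ and recall that $U\le1/2$. Then
\[
\E[F(\xi)\mid Y=y]\le\E\big[UF(y)+(1-U)\phi(2\delta)\big]\le2\delta F(y)+(1-2\delta)\E f(X).
\]
Together with \eqref{eq:F}, this proves (i).

(ii) The first claim is immediate. For the second we use a classical property of the stick-breaking weights of the Dirichlet process \cite{Set94,Pit96}. If an index $K$ is drawn with conditional probabilities $(q_k)$, then $(X,\xi_K)$ has the same law as $(X,\xi_1)$. Also, $\E\sum_kq_k^2=1/(\alpha+1)$. Put $\chi(\xi_1)=\E[h(X)\mid\xi_1]-\E h(X)$. The variables $\chi(\xi_k)$ are centered, independent, and independent of $(q_k)$. Thus
\[
\E\chi(\xi_1)^2=\E[h(X)\chi(\xi_1)]=\E\Big[h(X)\sum_kq_k\chi(\xi_k)\Big]\le\Big(\E h(X)^2\cdot\frac{\E\chi(\xi_1)^2}{\alpha+1}\Big)^{1/2}.
\]
So $\E\chi(\xi_1)^2\le\E h(X)^2/(\alpha+1)$. It remains to note that $Sh(Y_1)=\frac{\alpha+1}{2\delta}\E[\chi(\xi_1)\mid Y_1]$ and $2\delta\ge1/6$.
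\end{proof}

Let $\nu_i$ be the measure on $\R^{r+1}$ that puts mass $p(y)w(y)$ at $a_i(y)/w(y)$ for each $y\in\cY$, plus $\varepsilon$ times the image of $\pi_0$ under $a_i$. Its total mass is $s$, and $\Psi_i(M)=\int\psi(Mv)\,d\nu_i(v)-\lambda\log\det M$.

\begin{lemma}\label{lem:M}
The minimizer $M_i$ exists, is unique, and satisfies $n^{-C}I\preceq M_i\preceq n^CI$. With $z=M_iv$,
\begin{equation}\label{eq:lewis}
\int\frac{zz^\top}{\sqrt{1+|z|^2}}\,d\nu_i(v)=\lambda I,\qquad\int\psi(z)\,d\nu_i(v)\le(r+1)\lambda .
\end{equation}
If $M$ is positive definite and $|M_iv|>2|Mv|$ for some $v$, then $\Psi_i(M)\ge\Psi_i(M_i)+\lambda/6$.
\end{lemma}

\begin{proof}
Under $\pi_0$ we have $|a_i|\le2$ and $\int a_ia_i^\top d\pi_0\succeq(c/d)I$. Since $\psi(z)\ge|z|-1$, it follows that
\begin{equation}\label{eq:floor}
\int\psi(Ma_i)\,d\pi_0\ge c\|M\|/d-1 .
\end{equation}
Hence the strictly convex function $\Psi_i$ attains its minimum. As $\psi$ is rotation invariant, $M_i$ is also optimal among all matrices with positive determinant. Differentiating $E\mapsto\Psi_i((I+E)M_i)$ at $E=0$ gives the identity in \eqref{eq:lewis}. Taking traces and using $\psi(z)\le|z|^2/\sqrt{1+|z|^2}$ gives the inequality.

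The upper bound on $M_i$ follows from \eqref{eq:lewis} and \eqref{eq:floor}. The lower bound follows from
\[
\lambda I\preceq M_i\Big(\int vv^\top d\nu_i\Big)M_i\preceq2(1+d^2)M_i^2 .
\]

Finally, let $Q$ be the positive definite matrix with $|Qz|=|MM_i^{-1}z|$ for all $z$, and let $\sigma_j$ be its eigenvalues. Integrating $\psi(Qz)\ge\psi(z)+\langle\nabla\psi(z),(Q-I)z\rangle$ and using \eqref{eq:lewis}, we get
\[
\Psi_i(M)-\Psi_i(M_i)\ge\lambda\sum_j(\sigma_j-1-\log\sigma_j).
\]
All terms are nonnegative. By assumption some $\sigma_j$ is below $1/2$, and its term exceeds $\log2-1/2>1/6$.
\end{proof}

By Lemma~\ref{lem:M}, $\rho_i(y)\le n^C/w(y)$. Hence the inner loop of Algorithm~\ref{alg} terminates, and the weights stay in a set $\mathcal U$ of $O(L)$ powers of two, all at most $n^C$.

We call each computation of $M_1,\dots,M_m$ a \emph{step}. By adding idle steps, we may assume that all rounds have the same number of steps. For the analysis, we keep updating $p$, $w$ and $M_i$ after the algorithm stops. The next lemma extends \eqref{eq:lewis} to the maximum over the whole run, at the cost of one logarithm.

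\begin{lemma}\label{lem:max}
For all $i$, $u\in\mathcal U$ and $R\ge1$,
\begin{equation}\label{eq:far}
\mathbf P\big(\text{at some step, } w(y^*)=u\text{ and }\rho_i(y^*)>R\big)\le\frac{C\lambda L}{uR}.
\end{equation}
The final weights satisfy $\E\,w_{\rm fin}(y^*)\le CL$. If $C_1$ is large enough, the algorithm stops with probability at most $1/2$.
\end{lemma}

\begin{proof}
Fix $i$, and let $w^k,M^k,\Psi^k$ be the values of $w,M_i,\Psi_i$ at step $k$. Let $\mathcal G_k$ be generated by the history available at that step. For a fixed $M$, the sequence $\Psi^k(M)$ is a supermartingale. Indeed, updating the posterior preserves its conditional mean, and doubling a weight cannot increase it, because $w\psi(z/w)$ is nonincreasing in $w$.

Divide the steps into epochs. An epoch that starts at step $\tau$ ends just before the first $k>\tau$ such that $|M^kv|>2|M^\tau v|$ for some $v$. Let $\tau_e$ be the start of epoch $e$, or the last step if there is no such epoch. Optional stopping and Lemma~\ref{lem:M} give
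\[
\E\Psi^{\tau_{e+1}}(M^{\tau_{e+1}})+\frac\lambda6\,\mathbf P(\text{epoch }e+1\text{ exists})\le\E\Psi^{\tau_{e+1}}(M^{\tau_e})\le\E\Psi^{\tau_e}(M^{\tau_e}).
\]
Also $|\Psi^k(M^k)|\le C\lambda L$ by Lemma~\ref{lem:M}. Summing over $e$ shows that the expected number of epochs is at most $CL$.

Put $Q_i^k=w^k(y^*)\,\psi\big(M^ka_i(y^*)/w^k(y^*)\big)$ and $Q_i=\max_kQ_i^k$. The weights never decrease and $\psi(2z)\le4\psi(z)$. So $Q_i^k\le4Q_i^{\tau_e}$ for all $k$ in epoch $e$. By \eqref{eq:lewis}, $\E[Q_i^{\tau_e}\mid\mathcal G_{\tau_e}]\le(r+1)\lambda$. Summing over the epochs that exist, we obtain
\[
\E Q_i\le C\lambda L .
\]
Since $\psi(z)\ge|z|/3$ for $|z|\ge1$, the event in \eqref{eq:far} implies $Q_i\ge uR/3$. Markov's inequality proves \eqref{eq:far}.

Considering the last doubling of $w(y^*)$, we find that $w_{\rm fin}(y^*)\le1+6\sum_iQ_i/R_*$. As $R_*\ge m\lambda$, this has mean at most $CL$. Finally, at step $k$ we have $s\le\varepsilon+\E[w_{\rm fin}(y^*)\mid\mathcal G_k]$, so the last claim follows from Doob's maximal inequality.
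\end{proof}

We fix such a $C_1$. The next lemma bounds the dimension of the smoothed terms.

\begin{lemma}\label{lem:rank}
Consider a round before the algorithm stops, an index $i$, and $1\le R\le R_*$. There is a linear space $\mathcal V_{i,R}$ of functions on $\R^r$, of dimension $\lesssim R^{r-1}$, with the following property. For every Borel function $g$ with $|g|\le2B$, we can write $S(g\circ A_i)(y)=\Gamma(A_i(y-\mu))$ on $\cK'$, where
\begin{itemize}
\item[(i)] $\Gamma(v)-\Gamma(v')$ is negligible if $|v-v'|\le n^{-C_0}$;
\item[(ii)] $\Gamma$ differs negligibly from an element of $\mathcal V_{i,R}$ on $\{A_i(\tilde y-\mu):y\in\cY,\ \rho_i(y)\le R\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $A=A_i$ and $M=M_i$. Let $N$ be the positive definite $r\times r$ matrix with $|Nv|=|M(0,v)|$. Since $(1+\varepsilon)a_i(\mu)=\int v\,d\nu_i$ and $|z|\le1+\psi(z)$, we have $|Ma_i(\mu)|\le s+(r+1)\lambda\le CL$. Therefore
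\begin{equation}\label{eq:radius}
\rho_i(y)\le R\quad\Longrightarrow\quad|NA(\tilde y-\mu)|\le\bar R:=R+CL .
\end{equation}

\emph{Step 1: the characteristic function of $AZ$.} Let $\theta\in\R^r$ satisfy $|N^{-1}\theta|\ge1$. There is $b\in\R^{r+1}$ with $\langle\theta,A(y-\mu)\rangle=\langle b,Ma_i(y)\rangle$ for all $y$, and $|b|\ge|N^{-1}\theta|$. Put $\bar b=b/|b|$. By convexity,
\[
\psi(\langle b,z\rangle)\ge|b|\,\psi(\langle\bar b,z\rangle)\ge\frac{|b|\,\langle\bar b,z\rangle^2}{2\sqrt{1+|z|^2}} .
\]
Let $\Delta=\langle\theta,A(Y-Y')\rangle$, where $Y,Y'$ are independent with law $\tilde p$. Jensen's inequality and \eqref{eq:lewis} yield
\begin{equation}\label{eq:spread}
\E\psi(\Delta)\ge\E\psi(\langle\theta,A(Y-\mu)\rangle)=\frac1s\int\psi(\langle b,Mv\rangle)\,d\nu_i(v)\ge\frac{\lambda|N^{-1}\theta|}{2s}.
\end{equation}
Put $c_\ell=2^{-\ell}/(\ell(\ell+1))$. From $|\E e^{\ii c_\ell\langle\theta,AY\rangle}|^2=\E\cos(c_\ell\Delta)$ we get
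\[
|\E e^{\ii\langle\theta,AZ\rangle}|\le\exp\Big(-\E\sum_{\ell\ge1}2^{\ell-1}\big(1-\cos(c_\ell\Delta)\big)\Big).
\]
Keep only the term with the smallest $\ell$ such that $c_\ell|\Delta|\le1$. If $\ell=1$, this term is at least $c\Delta^2$. Otherwise $c_\ell|\Delta|\ge1/6$ and $2^{\ell-1}\le|\Delta|\le\ell(\ell+1)2^\ell$, so it is at least $c|\Delta|/\log^2|\Delta|$. In both cases it is at least $c\,\psi(\Delta)/\log^2(2+|\Delta|)$. Since $|\Delta|\le2d|\theta|$, \eqref{eq:spread} gives
\begin{equation}\label{eq:cfZ}
|\E e^{\ii\langle\theta,AZ\rangle}|\le\exp\Big(-\frac{c\lambda|N^{-1}\theta|}{s\log^2(2+2d|\theta|)}\Big).
\end{equation}

\emph{Step 2: a band-limited approximation.} Consider the event that $q_1\le C_0L/\alpha$ and that at least $\alpha/4$ of $q_1,\dots,q_\alpha$ are at least $e^{-2}/(2\alpha)$. Its complement has negligible probability. Indeed, the variables $-\alpha\log(1-\beta_k)$ are standard exponential, so $\mathbf P(q_1>C_0L/\alpha)\le n^{-C_0}$. Also $\mathbf P(\beta_k\ge1/(2\alpha))\ge1/2$. By Chernoff's bound, outside an event of probability $2e^{-c\alpha}$ we have $\prod_{k\le\alpha}(1-\beta_k)\ge e^{-2}$, and at least $\alpha/4$ of $\beta_1,\dots,\beta_\alpha$ are at least $1/(2\alpha)$.

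Condition on $(q_k)$ in this event. When $Y_1=y$, we have $AX=q_1U_1v+V$, where $v=A(y-\mu)$. The vector $V$ is independent of $U_1$, does not depend on $y$, and contains the independent summands $\delta q_kAZ_k$. Apply \eqref{eq:cfZ} to those with $q_k\ge e^{-2}/(2\alpha)$, and use $\alpha\lambda/s\ge c$. For $|\zeta|\ge C_0$ this gives
\begin{equation}\label{eq:cfV}
|\E e^{\ii\alpha\langle\zeta,NV\rangle}|\le\exp\Big(-\frac{c|\zeta|}{(L+\log|\zeta|)^2}\Big).
\end{equation}

We may set $g=0$ outside $d\,\mathbb B$, so that its Fourier transform is bounded by $n^C$. Apply Fourier inversion to $x\mapsto\E g(x+V)$, writing the frequency as $\alpha N\zeta$. The Jacobian is $\lesssim n^C$, and by \eqref{eq:cfV} the range $|\zeta|>C_0L^3$ contributes negligibly. Now put $x=q_1U_1v$, take $\alpha q_1\zeta$ as the new frequency variable, and average over $U_1$ and $(q_k)$. Uniformly in $v$ and up to a negligible error,
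\begin{equation}\label{eq:rep}
\Gamma(v)=\int_{|\zeta|\le\Omega}J_\zeta(Nv)\,d\kappa(\zeta),\qquad J_\zeta(x)=\E e^{\ii U\langle\zeta,x\rangle}.
\end{equation}
Here $\Omega=C_0^2L^4$, and $\kappa$ is a complex measure of total variation $\lesssim n^C$. The constant in the definition of $S$ is included as an atom at $\zeta=0$. The right-hand side of \eqref{eq:rep} has Lipschitz constant $\lesssim n^C$, which proves (i).

\emph{Step 3: counting dimensions.} By \eqref{eq:radius} and \eqref{eq:rep}, it suffices to approximate all $J_\zeta$ with $|\zeta|\le\Omega$ on $\{|x|\le\bar R\}$, with negligible error, from one space of dimension $\lesssim R^{r-1}$. On $\{|x|\le n^{-C_0}\}$ we use the constant $1$.

Otherwise write $x=e^\sigma\omega$ with $|\omega|=1$. Then $J_\zeta(x)=\E\,\Phi_\omega(\sigma-G)$, where $\Phi_\omega(\tau)=\exp(\ii e^\tau\langle\zeta,\omega\rangle/2)$. The argument $\sigma-G$ lies in the interval $[-C_0L-1,\log\bar R]$, whose length $l$ satisfies $l\lesssim1$. Let $\widehat\Phi_j(\omega)$ be the Fourier coefficients of $\Phi_\omega$ on this interval, so that $|\widehat\Phi_j|\le1$. Since $G$ has a bounded density,
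\[
J_\zeta(x)=\sum_{j\in\mathbb Z}\gamma_j\,\widehat\Phi_j(\omega)\,e^{2\pi\ii j\sigma/l},\qquad\gamma_j=\E e^{-2\pi\ii jG/l}.
\]
As $G$ is an average of $k=\lceil C_0L\rceil$ uniform variables, $|\gamma_j|\le(kl/(\pi|j|))^k$. So the terms with $|j|>kl$ have a negligible sum, and the number of remaining terms is $\lesssim1$.

Each $\widehat\Phi_j(\omega)$ is an average of unimodular multiples of $e^{\ii\tau\langle\zeta,\omega\rangle}$ with $0\le\tau\le\bar R$. Taylor's formula approximates it, with error at most $(e/10)^D$, by a polynomial in $\omega$ of degree $D=\lceil10(\Omega\bar R+C_0L)\rceil\lesssim R$. On the unit sphere of $\R^r$, these polynomials form a space of dimension at most $2(D+1)^{r-1}$. Taking real and imaginary parts proves (ii).
\end{proof}

We now define the short descriptions of $y^*$. Partition the ball $d\,\mathbb B\subset\R^r$ into at most $n^{C+rC_0}$ cells of diameter at most $n^{-C_0}$. Let $\mathcal R=\{1,2,4,\dots,R_*\}$. For $u\in\mathcal U$ and $R\in\mathcal R$, the \emph{label} $W_{u,R}(y)$ is a list of the following entries, all initially blank.
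\begin{itemize}
\item Two flags, which are set when $w(y)\ge u$ and when $w(y)\ge2u$, respectively.
\item An entry $(i,R')$ for each $i\le m$ and each $R'\in\mathcal R$ with $R'\ge R$. At the first step at which $w(y)=u$ and $\rho_i(y)>R'$, it is filled with the cell of $A_iy$.
\end{itemize}
The label $W_{u,0}(y)$ has a single entry, which is filled with $y$ when $w(y)\ge u$.

In round $t$ we use the labels as they stand after the inner loop. They are functions on $\cY$ determined by $\cH_{t-1}$. Each label in the sequence
\begin{equation}\label{eq:chain}
W_{u,R_*},\ W_{u,R_*/2},\ \dots,\ W_{u,1},\ W_{u,0}
\end{equation}
determines the preceding ones. For $y$ with $p(y)>0$ and a label $W$, put
\[
f^y=\E[f_t\mid\cH_{t-1},y^*=y],\qquad\bar f=\E[f_t\mid\cH_{t-1}],\qquad h_W^y=\E[f_t\mid\cH_{t-1},W(y^*)=W(y)]-\bar f .
\]
The three conditional expectations belong to $\cF$, since $\cF$ is convex. Define
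\[
\cI_t(W)=\sum_yp(y)\,\E\big[h^y_W(x_t)^2\mid\cH_{t-1}\big].
\]

\begin{lemma}\label{lem:info}
For all $u\in\mathcal U$ and $R\in\mathcal R$,
\[
\E\sum_{t=1}^T\cI_t(W_{u,R})\lesssim\frac{m\lambda}{uR},\qquad\E\sum_{t=1}^T\cI_t(W_{u,0})\lesssim\frac mu .
\]
\end{lemma}

\begin{proof}
Fix a label $W$. Let $W^t$ be its value at $y^*$ in round $t$, and let $W^0$ be blank. Given $\cH_{t-1}$, the action $x_t$ is independent of $(y^*,f_t)$. So Pinsker's inequality bounds $2\,\E\cI_t(W)$ by the conditional mutual information
\[
I\big(W^t;(x_t,b_t)\mid\cH_{t-1}\big)=H(W^t\mid\cH_{t-1})-H(W^t\mid\cH_t).
\]
Since $H(W^t\mid\cH_{t-1})\le H(W^{t-1}\mid\cH_{t-1})+H(W^t\mid W^{t-1})$, the sum of these quantities over $t$ is at most $\sum_tH(W^t\mid W^{t-1})$.

Suppose that an entry has $Q$ possible values and is filled in round $t$ with probability $\pi_t$. Its contribution to $H(W^t\mid W^{t-1})$ is at most
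\[
\pi_t\log(eQ/\pi_t)\le\pi_t\log(eQn^{C_0})+n^{-C_0}.
\]
An entry is filled at most once, so $\sum_t\pi_t$ is the probability that it is ever filled. The terms $n^{-C_0}$ have a negligible sum, which is absorbed because both claimed bounds are at least $n^{-C}$.

The entries of $W_{u,R}$ have $\log Q\lesssim1$. By Lemma~\ref{lem:max}, the expected number of them that are ever filled is $\lesssim1/u+m\lambda/(uR)\lesssim m\lambda/(uR)$, where we used $R\le2m\lambda$. The entry of $W_{u,0}$ has $\log Q=\log|\cY|\lesssim m$, and it is filled with probability $\lesssim1/u$.
\end{proof}

\begin{lemma}\label{lem:round}
In every round $t$ before the algorithm stops,
\[
\E[f_t(x_t)-f_t(y^*)\mid\cH_{t-1}]\lesssim\frac1T+\sum_{u\in\mathcal U}\sqrt{\frac{mu}{\lambda}}\Big(\sqrt{\cI_t(W_{u,0})}+\sum_{R\in\mathcal R}\sqrt{R^{r-1}\,\cI_t(W_{u,R})}\Big).
\]
\end{lemma}

\begin{proof}
We work conditionally on $\cH_{t-1}$. Replacing $x_t$ by $X$ changes the value of any $f\in\cF$ negligibly.

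Let $f\in\cF$ and $y\in\cY$. Convexity gives $w(y)f(\tilde y)\le f(y)+(w(y)-1)f(\mu)$ and $f(\mu)\le\E f(X)$. With Lemma~\ref{lem:S}(i), this yields
\[
w(y)\,Sf(\tilde y)\le f(y)-\E f(X).
\]
Apply this to $f=f^y$ and average over $y\sim p$. By Lemma~\ref{lem:S}(ii), $\sum_yp(y)w(y)S\bar f(\tilde y)=-\varepsilon\int S\bar f\,d\pi_0$, and the absolute value of this term is at most $6\varepsilon(\alpha+1)\lesssim1/T$. Hence
\begin{equation}\label{eq:trace}
\E\bar f(X)-\sum_yp(y)f^y(y)\le6\varepsilon(\alpha+1)+\sum_{u\in\mathcal U}\Big|\sum_yp(y)H_u(y,y)\Big|,
\end{equation}
where
\[
H_u(y,y')=u\,\mathbf 1\{w(y')=u\}\;S(f^y-\bar f)(\tilde y').
\]

Fix $u$, and view $H=H_u$ as the kernel of an operator on the finite-dimensional space $L^2(p)$. The inner sum in \eqref{eq:trace} is its trace. Denote the labels in \eqref{eq:chain} by $W_1,\dots,W_J$. Let $P_j$ be the conditional expectation given $W_j$ in $L^2(p)$, and put $P_0=0$. The rows $H(y,\cdot)$ vanish outside $\{w=u\}$, and on this set $W_J$ identifies the point. So $HP_J=H$. Since the projections are nested,
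\begin{equation}\label{eq:telescope}
\tr H=\sum_{j=1}^J\tr H^{(j)},\qquad H^{(j)}=P_jH(P_j-P_{j-1}).
\end{equation}
We bound the norm and the approximate rank of each $H^{(j)}$.

Row $y$ of $P_jH$ is the function $y'\mapsto u\,\mathbf 1\{w(y')=u\}\,Sh(\tilde y')$ with $h=h^y_{W_j}$. By the definition of $\tilde p$, its squared norm in $L^2(p)$ is at most $us\int(Sh)^2d\tilde p$. We use Lemma~\ref{lem:S}(ii) together with $s\le C_1L$ and $\alpha\lesssim1/\lambda$. Up to a negligible term, the Hilbert--Schmidt norm satisfies
\begin{equation}\label{eq:HS}
\|H^{(j)}\|_{\rm HS}^2\le\|P_jH\|_{\rm HS}^2\lesssim\frac u\lambda\,\cI_t(W_j).
\end{equation}

The function $h$ is a difference of two elements of $\cF$. So the same row can be written as
\begin{equation}\label{eq:row}
\sum_{i=1}^mu\,\mathbf 1\{w(y')=u\}\,\Gamma_i\big(A_i(y'-\mu)/u\big),
\end{equation}
with functions $\Gamma_i$ as in Lemma~\ref{lem:rank}. The rows of $H^{(j)}$ are obtained by applying $P_j-P_{j-1}$ to \eqref{eq:row}, which at most doubles uniform errors.

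Let $j\ge2$ and $W_{j-1}=W_{u,R}$. Split the $i$-th summand of \eqref{eq:row} according to whether the entry $(i,R)$ of $W_{j-1}(y')$ is filled.
\begin{itemize}
\item Where it is filled, $W_{j-1}(y')$ determines the cell of $A_iy'$ and whether $w(y')=u$. By Lemma~\ref{lem:rank}(i), this part is a function of $W_{j-1}$ up to a negligible error. Such functions are annihilated by $P_j-P_{j-1}$.
\item Where it is blank and $w(y')=u$, we have $\rho_i(y')\le R$. By Lemma~\ref{lem:rank}(ii), this part is within a negligible error of a space of dimension $\lesssim R^{r-1}$ that does not depend on the row.
\end{itemize}
For $j=1$ no splitting is needed, because $\rho_i\le R_*$ everywhere after the inner loop.

Thus $H^{(j)}$ differs pointwise by a negligible amount $\eta$ from a kernel of rank at most $D_j$. Here $D_j\lesssim mR^{r-1}$ if $W_j=W_{u,R}$ with $R\in\mathcal R$, and $D_J\lesssim m$. The trace of an operator of rank $D$ is bounded in absolute value by $\sqrt D$ times its Hilbert--Schmidt norm. Therefore
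\[
|\tr H^{(j)}|\le\sqrt{D_j}\,\big(\|H^{(j)}\|_{\rm HS}+\eta\big)+\eta .
\]
Combine this with \eqref{eq:trace}, \eqref{eq:telescope} and \eqref{eq:HS}. For $C_0$ large enough, the negligible terms add up to a quantity that is $\lesssim1/T$.
\end{proof}

\noindent{\it Proof of Theorem~\ref{thm:main}.}
Let $\Reg^{\rm B}\in[0,T]$ be the supremum over priors of the smallest Bayesian regret. Fix a prior and run Algorithm~\ref{alg}. By Lemmas~\ref{lem:info} and~\ref{lem:round} and the Cauchy--Schwarz inequality, the expected regret of the rounds before it stops is
\[
\lesssim1+\sum_{u\in\mathcal U}\sqrt{\frac{Tmu}{\lambda}}\bigg(\sqrt{\frac mu}+\sum_{R\in\mathcal R}\sqrt{R^{r-1}\,\frac{m\lambda}{uR}}\bigg)\lesssim m\sqrt T\,\Big(\lambda^{-1/2}+(m\lambda)^{\frac{r-2}2}\Big).
\]
By the choice of $\lambda$, both terms in the last bracket equal $m^{\frac12-\frac1{2(r-1)}}$.

Suppose that the algorithm stops at round $t$. The conditional law of $(y^*,f_t,\dots,f_T,0,\dots,0)$ is again a prior, so the remaining rounds contribute at most $\Reg^{\rm B}$ in conditional expectation. By Lemma~\ref{lem:max}, stopping has probability at most $1/2$. Taking the supremum over priors and subtracting $\Reg^{\rm B}/2$ from both sides, we obtain
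\[
\Reg^{\rm B}\lesssim m^{\frac32-\frac1{2(r-1)}}\sqrt T .
\]

There are finitely many deterministic strategies with actions in $\cY$ and binary observations, and their regrets are bounded. The minimax theorem therefore gives a mixture of them such that
\[
\E\sum_t\big(f_t(x_t)-f_t(y)\big)\le\Reg^{\rm B}\qquad\text{for all }(y,f_1,\dots,f_T)\in\cY\times\cF^T.
\]
Under Assumption~\ref{ass:obs}, the learner runs this mixture by drawing $b_t$ from the Bernoulli law with mean $o_t$.

Finally, let $x\in\cK$ and let $y\in\cY$ be nearest to $(1-1/T)x$. Every $f\in\cF$ satisfies $f(y)\le f(x)+1/T+Tn^{-C_0}$. Hence $\Reg_T\le\Reg^{\rm B}+2$. Since $L\le C\log(3mTB)$, the theorem follows.\qed

\medskip
\noindent{\it Proof of Theorem~\ref{thm:lb}.}
Let $\sigma$ be uniform on $\{-1,1\}^d$, let $f_t(x)=\frac12+\langle\sigma,x\rangle/(8\sqrt T)$ for all $t$, and let the observations be Bernoulli. These losses belong to $\cF$ and take values in $[1/4,3/4]$.

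Changing the sign of $\sigma_j$ changes each mean by at most $1/(4\sqrt T)$. So the Kullback--Leibler divergence between the two laws of the history is at most $T\cdot\frac{16}3\cdot\frac1{16T}=\frac13$. By Pinsker's inequality, their total variation distance is below $1/2$. It follows that $\E[\sigma_jx_{t,j}]\ge-1/2$ for all $t$ and $j$. The regret averaged over $\sigma$ is thus
\[
\frac1{8\sqrt T}\sum_{t=1}^T\sum_{j=1}^d\big(1+\E[\sigma_jx_{t,j}]\big)\ge\frac{d\sqrt T}{16},
\]
which proves the theorem.\qed

\begin{thebibliography}{99}
\bibitem{BJLR26} A.~Bakhtiari, K.~Jamieson, T.~Lattimore, and L.~Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.
\bibitem{BCK12} S.~Bubeck, N.~Cesa-Bianchi, and S.~Kakade. Towards minimax policies for online linear optimization with bandit feedback. In \emph{COLT}, 2012.
\bibitem{BDKP15} S.~Bubeck, O.~Dekel, T.~Koren, and Y.~Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. In \emph{COLT}, 2015.
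\bibitem{BE18} S.~Bubeck and R.~Eldan. Exploratory distributions for convex functions. \emph{Mathematical Statistics and Learning}, 1, 2018.
\bibitem{BEL21} S.~Bubeck, R.~Eldan, and Y.~T. Lee. Kernel-based methods for bandit convex optimization. \emph{Journal of the ACM}, 68, 2021.
\bibitem{DHK07} V.~Dani, T.~Hayes, and S.~Kakade. The price of bandit information for online optimization. In \emph{NIPS}, 2007.
\bibitem{DV18} S.~Dong and B.~Van Roy. An information-theoretic analysis for Thompson sampling with many actions. In \emph{NeurIPS}, 2018.
\bibitem{DV04} J.~Dunagan and S.~Vempala. Optimal outlier removal in high-dimensional spaces. \emph{Journal of Computer and System Sciences}, 68, 2004.
\bibitem{FKM05} A.~Flaxman, A.~Kalai, and H.~B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. In \emph{SODA}, 2005.
\bibitem{GROS24} A.~Gouverneur, B.~Rodr\'iguez-G\'alvez, T.~Oechtering, and M.~Skoglund. Chained information-theoretic bounds and tight regret rate for linear bandit problems. Preprint, 2024.
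\bibitem{GT82} A.~Griewank and Ph.~L. Toint. On the unconstrained optimization of partially separable functions. In \emph{Nonlinear Optimization 1981}. Academic Press, 1982.
\bibitem{Ito20} S.~Ito. An optimal algorithm for bandit convex optimization with strongly-convex and smooth loss. In \emph{AISTATS}, 2020.
\bibitem{Kle04} R.~Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. In \emph{NIPS}, 2004.
\bibitem{Lat20} T.~Lattimore. Improved regret for zeroth-order adversarial bandit convex optimisation. \emph{Mathematical Statistics and Learning}, 2, 2020.
\bibitem{Lat21} T.~Lattimore. Minimax regret for bandit convex optimisation of ridge functions. arXiv:2106.00444, 2021.
\bibitem{Lat24} T.~Lattimore. Bandit convex optimisation. arXiv:2402.06535, 2024.
\bibitem{Lew78} D.~R. Lewis. Finite dimensional subspaces of $L_p$. \emph{Studia Mathematica}, 63, 1978.
\bibitem{Pit96} J.~Pitman. Random discrete distributions invariant under size-biased permutation. \emph{Advances in Applied Probability}, 28, 1996.
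\bibitem{RH26} N.~Rajaraman and Y.~Han. The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026.
\bibitem{RV16} D.~Russo and B.~Van Roy. An information-theoretic analysis of Thompson sampling. \emph{Journal of Machine Learning Research}, 17, 2016.
\bibitem{SNNJ21} A.~Saha, N.~Natarajan, P.~Netrapalli, and P.~Jain. Optimal regret algorithm for pseudo-1d bandit convex optimization. In \emph{ICML}, 2021.
\bibitem{Set94} J.~Sethuraman. A constructive definition of Dirichlet priors. \emph{Statistica Sinica}, 4, 1994.
\end{thebibliography}

\end{document}
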